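# A Cube-Root Law for the Bandwidth of Exact Online Sufficient Factor Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic gradient step on a matrix-parametrized model multiplies the parameter matrix by a minibatch of feature vectors and then adds one rank-1 matrix per sample. For a $d\times d$ matrix, $P$ machines and minibatches of size $K$, sufficient factor broadcasting performs these steps exactly with $O(PKd)$ words per machine per iteration. We ask how far this cost can be lowered by protocols that return every product exactly, learn the features only when they are used, and never hold one worker's request until another arrives. Words are real numbers, messages are arbitrary piecewise smooth functions, and local memory and computation are unlimited.

For $d\ge PK$ and no staleness, we prove that every such protocol needs $\Omega\big((K+(PK)^{1/3})d\big)$ words at some machine in some iteration. We construct a protocol that matches this within a constant factor for bounded $K$, and within $K^{o(1)}$ for $K\le P^{1/5}$. Both bounds have versions for rectangular matrices and bounded staleness. For $K=\lceil P^\kappa\rceil$ with $0<\kappa\le 1/2$, the lower bound is attainable within $P^{o(1)}$ if and only if a corresponding rectangular matrix multiplication exponent equals 2. At $\kappa=1/2$ the condition is $\omega=2$.

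## 1. Introduction

In multiclass logistic regression, distance metric learning and many other models, the parameters form a matrix $W\in\mathbb R^{J\times D}$, and a sample with feature vector $a$ enters the loss only through $Wa$. Its gradient is then an outer product $ua^\top$. Xie et al. [21] call $u$ and $a$ *sufficient factors* (SFs). In their Sufficient Factor Broadcasting (SFB), each of $P$ machines keeps a copy of $W$ and sends the SFs of its $K$ samples to all the others. A machine handles $O(PK(J+D))$ words per iteration, compared with $O(JD)$ under full matrix synchronization (FMS).

Two factors in this cost limit SFB. The first is $P$. Xie et al. replace it by $\log P$ by sending to a Halton sequence of peers, but the copies of $W$ then cease to agree. The second is $K$, which they attribute to the impossibility of aggregating SFs before sending them. As future work they suggest partitioning $W$ across machines, and storing it as a list of SFs.

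We study the least bandwidth with which the two operations of this computation, reading $Wa$ and adding $ua^\top$, can be served exactly and on demand. For square matrices and bounded $K$, the factor $P$ can be lowered to $P^{1/3}$ and no further. SFs can also be aggregated: over a polynomial range of minibatch sizes, the optimal cost grows like $K^{1/3+o(1)}$.

Our results concern the smooth real-number protocols of Section 2, and assume $PK\le d$ and $(s+1)K\le d$, where $d=\min(J,D)$ and $s$ is the permitted staleness. They bound the cost of executing updates. They do not bound the cost of reaching a given training loss by other means. Put
$$\tau=s+\frac{d}{PK},\qquad B_0=K(J+D)+\frac{(JD)^{2/3}}{\tau^{1/3}}. \tag{1}$$
The contributions are these.

- We prove that bandwidth $\Omega(B_0)$ is necessary. The proof allows coded storage, nonlinear messages, any number of rounds and any matrix multiplication algorithm.
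- We give a protocol, *Sufficient Factor Sharding* (SFS), with bandwidth $O(B_0)$ for bounded $K$. For $J=D$, $s=0$ and $K\le P^{1/5}$, its bandwidth is $K^{o(1)}B_0$. It also improves on running a communication-optimal classical parallel matrix multiplication in each iteration (Table 1).
- For $J=D$, $s=0$ and $K=\lceil P^\kappa\rceil$ with $0<\kappa\le1/2$, we show that attaining $P^{o(1)}B_0$ is equivalent to a statement about arithmetic complexity. In particular, the Halton cost $P^{o(1)}Kd$ is impossible for exact protocols when $\kappa<1/2$, and is possible at $\kappa=1/2$ if and only if $\omega=2$.

Section 2 defines the problem and Section 3 describes SFS. Section 4 states the bounds, Section 5 discusses related works and Section 6 concludes. The proofs are in the appendix.

## 2. Sufficient Factor Interface of Matrix-Parametrized Models

Consider minibatch stochastic gradient descent on $\sum_i f_i(Wa_i)$, started at $W=0$. A squared Frobenius regularizer only rescales $W$ and can be absorbed into the SFs. We do not treat general proximal steps.

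**Reads and commits:** Each machine hosts one worker. In iteration $c=1,2,\dots$, worker $p$ makes two requests to its machine.

1. In a *read*, it hands over features $A_p^c\in\mathbb R^{D\times K}$ and must get back $W_p^cA_p^c$.
2. In a *commit*, it hands over $U_p^c\in\mathbb R^{J\times K}$. This defines the update $U_p^c(A_p^c)^\top$.

The inputs are arbitrary real matrices, unknown to the system until they are handed over. Within an iteration the workers may act in any order, and a read must be answered without waiting for further requests. SFB and FMS both meet this requirement.

**Consistency:** The matrix $W_p^c$ is the sum of a set of previously committed updates. The protocol chooses the set, which must contain all updates of iterations $1,\dots,c-s-1$. We keep iterations in lockstep even when $s>0$, so staleness is purely a freedom for the protocol. A system that lets workers drift apart must also handle lockstep runs, and our lower bound applies to it.

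**Bandwidth:** A *word* is a real number sent from one machine to another. A protocol has *bandwidth* $B$ if every machine sends and receives at most $B$ words in total in every iteration. Total traffic would be a poor measure: a single server can answer all requests with $O(PK(J+D))$ words, but all of them cross its link.

**Assumption 1.** *$P\ge2$, $PK\le d$ and $(s+1)K\le d$.*

Thus the SFs of one iteration, and those of one worker over $s+1$ iterations, take $O(JD)$ words. The assumption gives $1\le\tau\le2d$.

Some regularity is needed, since otherwise one real number could encode a matrix. We follow Abelson [1]. The *view* of a machine is the list of inputs and words it has received so far.

**Assumption 2.** *Let the workers take turns, each finishing its two requests before the next begins. For every finite number of iterations, there is a nonempty open set of inputs on which:*

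1. *the sequence of senders and receivers, its interleaving with the requests, and the set of updates in each $W_p^c$ are fixed;*
2. *every word and every answer is a $C^2$ function, with open domain, of the view of the machine that produces it.*

We call such protocols *smooth*, and write $B^*$ for their least bandwidth. Every correct program that takes boundedly many steps per iteration and is built from $C^2$ operations and comparisons is smooth. Indeed, at each comparison we can shrink the open set until the outcome is constant. The finitely many choices of update sets then define closed conditions that cover the open set, and one of them has interior.

## 3. Sufficient Factor Sharding

Take $J=D=d$ and $K=1$ first. Arrange the machines into $P/m^2$ replicas, each an $m\times m$ grid holding $W$ in blocks. A read uses one replica and moves $O(md)$ words, so reads cost each machine $O(md)$ words per iteration.

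Applying an update to the blocks would cost every machine $d/m$ words. Merely storing its SFs, spread over each grid, costs $d/m^2$. SFS therefore stores recent SFs, uses them to correct the reads, and merges them into $W$ once about $d$ have accumulated. The cost per iteration is $O(md+Pd/m^2)$, which is $O(P^{1/3}d)$ at $m=P^{1/3}$. For larger $K$, coding the blocks lets one short pair of vectors stand for many SF pairs.

### 3.1 Coded Shares

Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Let $R(m,b)$ be the real tensor rank of multiplying an $m\times m$ matrix by an $m\times b$ matrix. It is the least $R$ for which there are $\Gamma_\rho\in\mathbb R^{m\times m}$ and $\alpha_\rho,\beta_\rho\in\mathbb R^{m\times b}$ with
$$\langle Y,XA\rangle=\sum_{\rho=1}^R\langle\Gamma_\rho,X\rangle\langle\alpha_\rho,A\rangle\langle\beta_\rho,Y\rangle\quad\text{for all }X,A,Y. \tag{2}$$
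We have $R(m,b)\ge R(m,1)=m^2$. The parameters of SFS are integers $1\le b\le m\le PK$ with $b\le K$. Put $R=R(m,b)$, $k=\lceil d/m\rceil$ and $n=mk$.

Index $n$ coordinates by pairs $(i,x)\in[m]\times[k]$. For $X\in\mathbb R^{n\times n}$, the *fiber* $X[x,y]$ is the $m\times m$ matrix $(X_{(i,x),(j,y)})_{i,j}$. For $A\in\mathbb R^{n\times b}$, let $A[x]\in\mathbb R^{m\times b}$ consist of the rows $(i,x)$. The $\rho$-th *shares* are the $k\times k$ matrix and the $k$-vectors
$$\Gamma_\rho(X)_{xy}=\langle\Gamma_\rho,X[x,y]\rangle,\qquad \alpha_\rho(A)_y=\langle\alpha_\rho,A[y]\rangle,\qquad \beta_\rho(U)_x=\langle\beta_\rho,U[x]\rangle .$$
Applying (2) to fibers, and comparing coefficients of $Y$ or of $X$, gives
$$(XA)[x]=\sum_\rho\big(\Gamma_\rho(X)\,\alpha_\rho(A)\big)_x\,\beta_\rho, \tag{3}$$
$$(UA^\top)[x,y]=\sum_\rho\big(\beta_\rho(U)\,\alpha_\rho(A)^\top\big)_{xy}\,\Gamma_\rho. \tag{4}$$

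By (3), a worker obtains $XA$ by sending $\alpha_\rho(A)$ to the holder of $\Gamma_\rho(X)$, for each $\rho$, and receiving $k$ words back from each. We call this a *coded product*. By (4), a single pair of $k$-vectors per holder represents $b$ SF pairs. For $b=1$ the shares are ordinary blocks.

### 3.2 The Protocol

**Layout:** Pad $W$ with zeros and cut it into $h=\lceil\max(J,D)/n\rceil$ *tiles* of size $n\times n$. Each tile is handled separately, using the matching rows of the workers' inputs, and a worker adds or stacks the answers.

There are $G=\lceil P/(hR)\rceil$ replicas. A *slot* is a triple consisting of a replica, a tile and an index $\rho\in[R]$. Slots are dealt evenly to machines, and workers are dealt evenly to replicas. A worker splits its $K$ columns into $\lceil K/b\rceil$ *bundles* of $b$ columns, padding the last.

**Epochs:** Iterations are grouped into epochs of length $E$. During epoch $e$, each slot holds its share of $\bar W$, the sum of the updates of epochs $1,\dots,e-2$. There are two modes.

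- If $s\ge d/(PK)$, we use *stale mode*, with $E=\lceil s/2\rceil$.
- Otherwise we use *buffered mode*, with $\nu=\lceil PK/m\rceil$ and $E=\lfloor k/\nu\rfloor$.

**Commit:** For each bundle $(U,A)$, the worker sends $\beta_\rho(U)$ and $\alpha_\rho(A)$ to slot $\rho$ of its own replica. The slot adds their outer product to a $k\times k$ accumulator for the current epoch.

**Merge:** During epoch $e$ we visit the $k^2$ positions $(x,y)$, at most $\lceil k^2/E\rceil$ at the end of each iteration. Each position is one *job*, executed by one machine. That machine collects entry $(x,y)$ of the epoch-$(e-1)$ accumulators from all $GR$ slots of the tile. Using (4), it forms the fiber $Z$ of that epoch's total update. It sends $\langle\Gamma_\rho,Z\rangle$ to slot $\rho$ of every replica. The slots add these numbers to their shares of $\bar W$ when epoch $e$ ends.

**Append (buffered mode only):** Epoch $e$ has two $n\times n$ matrices $\mathcal U_e,\mathcal V_e$, initially zero. The slots hold shares of $\mathcal U_e$ and $\mathcal V_e^\top$. At the end of the $t$-th iteration of the epoch, its $PK\le m\nu$ SF pairs are written into matching columns $(j,y)$ of $\mathcal U_e$ and $\mathcal V_e$, with $(t-1)\nu<y\le t\nu$.

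This fills $2k\nu$ fibers, each of which is one job. The executing machine collects the at most $m^2$ entries from the workers and sends one word to each of the $GR$ slots. All merge and append jobs of an iteration are dealt evenly to the machines.

**Read:** For each bundle $A$, the worker uses coded products on its replica. In stale mode it computes $\bar WA$. In buffered mode it computes
$$\bar WA+\mathcal U_{e-1}(\mathcal V_{e-1}^\top A)+\mathcal U_e(\mathcal V_e^\top A), \tag{5}$$
where $\mathcal U_0=\mathcal V_0=0$. A read takes at most two round trips.

## 4. Cost Analysis and Theory

Let $\omega(\gamma)=\inf\{w:R(m,\lceil m^\gamma\rceil)=O(m^w)\}$, so that $\omega=\omega(1)$ is the matrix multiplication exponent. We use two recent results:
$$\omega(1)\le 9/4\quad\text{[16]},\qquad \omega(1/2)=2\quad\text{[20]}. \tag{6}$$
Both hold over every field [4, Theorem 1.2]. It is convenient to put $\mu=d/(JD\tau)^{1/3}$. For $J=D$ and $s=0$, we have $\mu=(PK)^{1/3}$ and $B_0=(2K+\mu)d$.

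### 4.1 Cost Analysis

**Theorem 1.** *Under Assumption 1, SFS is a correct smooth protocol with bandwidth*
$$O\!\left(\frac{K\,R(m,b)}{bm}\,(J+D)+\frac{d^2}{m^2\tau}\right). \tag{7}$$
*For every fixed $\epsilon>0$, suitable $m$ and $b$ give:*

- *(a) $B^*=O\big(K(J+D)+K^{2/3}(JD)^{2/3}\tau^{-1/3}\big)$, using $b=1$;*
- *(b) $B^*=O(K^\epsilon B_0)$ if $K^2\le\mu$;*
- *(c) $B^*=O\big(P^{1/9+\epsilon}K(J+D)\big)$ if $K\ge P^{4/9}$.*

Part (a) uses no fast matrix multiplication. Table 1 compares the costs.

| Scheme | Words per machine per iteration | Exact |
|---|---|---|
| FMS with a sharded server | $O(d^2)$ | yes |
| SFB [21] | $O(PKd)$ | yes |
| SFB with Halton broadcasting [21] | $O(Kd\log P)$ | no |
| Optimal classical parallel products in each iteration [3] | $\Theta(P^{1/2}Kd)$ | yes |
| SFS, uncoded | $O(P^{1/3}Kd)$ | yes |
| SFS, coded, $K\le P^{1/5}$ | $O(P^{1/3}K^{1/3+\epsilon}d)$ | yes |
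| Every smooth protocol | $\Omega(Kd+P^{1/3}K^{1/3}d)$ | yes |

*Table 1: Costs for $J=D=d$ and $s=0$. The fourth row assumes $d\ge P^{3/2}K$.*

### 4.2 Lower Bound Analysis

**Theorem 2.** *Under Assumption 1, every smooth protocol has bandwidth at least $B_0/100$.*

The proof looks at the first $O(\tau)$ iterations. By then $W$ has $JD$ degrees of freedom, while each machine has seen only $M=O(\tau B)$ numbers. We show that a machine exchanging $k_i$ words during a read can account for at most $\min(M,k_i^2/4)$ degrees of freedom, whatever it computes. Some read has $\sum_ik_i\le B$, which forces $JD\le M+\frac12B\sqrt M$.

With Theorem 1(a), this gives $B^*=\Theta(B_0)$ for bounded $K$. In that case staleness up to $d/(PK)$ saves at most a constant factor in bandwidth.

Parts (b) and (c) of Theorem 1 use fast matrix multiplication even though local computation is free. The next result shows that any protocol approaching the lower bound yields a fast multiplication algorithm.

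**Theorem 3.** *Fix $0<\kappa\le1/2$. Let $P\to\infty$ with $K=\lceil P^\kappa\rceil$, $s=0$ and $J=D=d$, where $d=d(P)\ge PK$ is arbitrary. Then*
$$B^*\le P^{o(1)}B_0\quad\Longleftrightarrow\quad\omega\!\left(\frac{3\kappa}{1+\kappa}\right)=2 .$$

By (6), both sides hold for $\kappa\le1/5$. Extending this range is equivalent to proving $\omega(\gamma)=2$ for some $\gamma>1/2$. In the other direction, improving Theorem 2 by a power of $P$ at any of these $\kappa$ would prove $\omega>2$.

### 4.3 Pooled Reads

A bulk synchronous system may be willing to hold reads and answer several together. This can save bandwidth, so the no-waiting requirement in Theorem 2 cannot simply be dropped.

**Proposition 1.** *Let Assumption 1 hold.*

- *(a) Suppose that workers take turns in groups of at most $g$, and that the reads of a group are revealed together. Every protocol that is smooth for this schedule has bandwidth $\Omega\big(K(J+D)+(JD/g)^{2/3}\tau^{-1/3}\big)$.*
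- *(b) If $J=D=d$, $s=0$ and all $P$ reads are revealed together, bandwidth $O(P^{1/9+\epsilon}Kd)$ suffices for every fixed $\epsilon>0$.*

## 5. Related Works

On the system side, Project Adam [8] sends SFs from workers to a server, and SFB [21] sends them between peers. Poseidon [24] chooses between SFs and full matrices for each layer. Halton broadcasting [14] and partial broadcasting [22] save bandwidth by giving up agreement between copies. Tensor parallelism [6] applies parallel matrix multiplication [2] in each training step. Communication-avoiding stochastic gradient descent [9] groups several steps by drawing their samples in advance, which our online model excludes.

On the lower bound side, the closest results are those of Irony, Toledo and Tiskin [12] and Al Daas et al. [3]. They concern one product computed by the classical algorithm. Bounds for fast multiplication, such as [5], concern a given algorithm. Gupta, Suomela and Vahidi [11] study one rectangular product in the low-bandwidth model. SFS escapes the bound of [3] by keeping several copies of $W$ and spreading work over many iterations. Our inequality (9) has the square-root form familiar from [12], but holds for all smooth protocols. Its derivative argument builds on the two-party work of Abelson [1] and of Luo and Tsitsiklis [15]. Limiting a query by what recent updates could have transmitted is an idea from dynamic data structures [10].

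Several tools are borrowed. Deferred low-rank updates appear in dynamic matrix algorithms [18], and background rebuilding is standard [17]. Giving each machine one product of a bilinear algorithm follows [7], and [23] relates tensor rank to the recovery threshold of linear codes for distributed multiplication. In Appendix C, degeneration to a Young diagram is a standard technique, used for matrix multiplication in [13]. Cancelling a common tensor factor by taking powers belongs to Strassen's asymptotic theory [19]. To our knowledge, the bandwidth law (1) and the equivalence in Theorem 3 are new.

## 6. Conclusions and Future Works

For smooth protocols that serve SF reads and commits exactly and on demand, the optimal bandwidth under Assumption 1 is $\Theta(B_0)$ when $K$ is bounded. It is attained by combining the two ideas that Xie et al. left for later study, partitioning and storage in factored form. For square matrices without staleness, the same formula is correct within $K^{o(1)}$ up to $K=P^{1/5}$. From there to $K=\sqrt P$, its tightness is equivalent to open questions about matrix multiplication.

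We do not know the optimal bandwidth when all reads are pooled. We prove no bound for messages counted in bits or for approximate reads. SFS also pays two round trips per read where SFB pays none, and we have not evaluated it experimentally.

## Appendix A. Proof of Theorem 1

**Correctness.** By (4) and linearity, the merge jobs of epoch $e$ compute the shares of the total update of epoch $e-1$. This maintains the stated meaning of $\bar W$.

In stale mode $2E\le s+1$. An iteration $c$ of epoch $e$ has $c\le eE$, so $c-s-1\le(e-2)E$, and $\bar W$ contains all required updates.

In buffered mode, $PK\le d$ gives $\nu\le k$, so $E\ge1$. Since $E\nu\le k$, the buffers have room for an epoch. The product $\mathcal U_e\mathcal V_e^\top$ is the sum of the updates of the completed iterations of epoch $e$. Hence (5) uses exactly the updates of iterations $1,\dots,c-1$.

For a given order of requests the communication pattern is fixed and all words are polynomials, so SFS is smooth.

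**Epoch length.** In stale mode $E\ge s/2\ge\tau/4$. In buffered mode, $m\le PK$ gives $\nu\le2PK/m$, so
$$E\ge\frac{k}{2\nu}\ge\frac{d}{4PK}\ge\frac\tau8.$$

**Reads and commits.** Put $F=(K/b)hRk$. Since $m\le d$, we have $k\le2d/m$ and $hn=O(J+D)$. So $F$ is at most a constant times the first term of (7). Also $R\ge m^2\ge mb$ gives $F\ge hnK\ge P$, and clearly $F\ge hR$.

A worker exchanges $O(Rk)$ words per bundle and tile, and sends at most $2hnK$ words to append jobs. This is $O(F)$.

There are $GhR\ge P$ slots, so a machine hosts at most $\lambda=2GhR/P$ of them. Since $G\le P$, a replica serves at most $2P/G$ workers, each of which exchanges $O(Kk/b)$ words with each of its slots. The load on a machine is therefore
$$\lambda\cdot(2P/G)\cdot O(Kk/b)=O(F).$$

**Jobs.** Per tile and iteration there are at most
$$N=\lceil k^2/E\rceil+2k^2/E=O(k^2/\tau+1)$$
jobs, where we used $2k\nu\le2k^2/E$. They cost each slot $O(N)$ words. A machine executes at most $\lceil hN/P\rceil$ jobs, at $O(GR)$ words each. The total per machine is $O(\lambda N+GR)$. Since $\lambda\le2+2hR/P$ and $GR\le P+R$, this is
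$$O\!\left(\frac{k^2}{\tau}+\frac{hRk^2}{P\tau}+hR+P\right).$$
Using $P\tau\ge d/K$ and $b\le m$, the second term is at most $2hRkK/m\le2F$. The last two terms are $O(F)$. This proves (7).

**Choice of parameters.** We have $\mu\le(PK)^{1/3}$, so $\lceil\mu\rceil\le PK$. Also
$$\mu\max(J,D)=\frac{d^2}{\mu^2\tau}=\frac{(JD)^{2/3}}{\tau^{1/3}}.$$

For (a), take $b=1$ and $m=\lceil\mu K^{-1/3}\rceil$, so that $R=m^2$.

For (b), take $b=K$ and $m=\lceil\mu\rceil\ge K^2$. Cutting the square matrix into blocks of side $K^2$ and using (6) gives
$$R(m,K)\le\lceil m/K^2\rceil^2R(K^2,K)=O(m^2K^\epsilon).$$

For (c), take $b=m=\lceil P^{4/9}\rceil$. Then $R=O(m^{9/4+\epsilon})$ by (6), and $d^2/(m^2\tau)\le PKd/m^2\le P^{1/9}Kd$.

Substituting each choice into (7) finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Fix a smooth protocol with bandwidth $B$. We use two facts.

*Generic surjectivity.* If $r\ge d$, the map $(u_j,v_j)_{j\le r}\mapsto\sum_ju_jv_j^\top\in\mathbb R^{J\times D}$ has surjective derivative on a dense open set. Generically the $v_j$ span $\mathbb R^D$ if $d=D$, and the $u_j$ span $\mathbb R^J$ if $d=J$. It then suffices to vary the other factors.

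*Abelson's theorem* [1, 15]. Suppose two parties holding $x$ and $y$ exchange $r$ words, after which one of them outputs $f(x,y)$, for all $(x,y)$ in an open set. If the words and the output are $C^2$ functions of the respective views, then $r\ge\operatorname{rank}(\partial^2f/\partial x\,\partial y)$ at every point of that set.

**Lemma 1.** $B\ge K(J+D)/8$.

*Proof.* Let $T=\lceil d/K\rceil$, and apply Assumption 2 to $2T+s$ iterations. The first party is machine 1, and $x$ lists the inputs of worker 1 in iterations $1,\dots,T$. The second party consists of all other machines. Its input $y$ lists the features $A_2^t$ and auxiliary matrices $Y^t\in\mathbb R^{J\times K}$, for $T+s<t\le2T+s$. Freeze all other inputs.

Each of these reads includes the first $T$ updates of worker 1. So the second party can output
$$\sum_t\langle Y^t,W_2^tA_2^t\rangle=\Big\langle\sum_{c\le T}U_1^c(A_1^c)^\top,\ \sum_tY^t(A_2^t)^\top\Big\rangle+\phi(y)$$
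for some polynomial $\phi$. Both sums inside the bracket have $TK\ge d$ rank-1 terms. By generic surjectivity, the mixed Hessian has rank $JD$ somewhere in the open set. Thus $(2T+s)B\ge JD$.

Assumption 1 gives $2T+s\le4d/K$, so $B\ge K\max(J,D)/4$. ∎

The next lemma extracts a bilinear identity from one read. The *rank* of a linear map means the dimension of its image.

**Lemma 2.** *Let $M=27\tau B$. There are a machine $p$, integers $k_i\ge0$ with $\sum_ik_i\le B$, and linear maps $\Lambda_i,Q_i,C_i$ such that*
$$XA=\sum_{i=1}^PC_i\big(\Lambda_i(X)\,Q_i(A)\big)\qquad\text{for all }X\in\mathbb R^{J\times D},\ A\in\mathbb R^{D\times K}. \tag{8}$$
*Here $Q_i(A)$ is a vector, $\Lambda_i(X)$ is a matrix, and each map $\Lambda_i$ has rank at most $M$. For $i\ne p$, the numbers of rows and columns of $\Lambda_i(X)$ add up to $k_i$.*

*Proof.* Let $c=\lceil d/(PK)\rceil+s+1\le3\tau$, and apply Assumption 2 to $c$ iterations. By Lemma 1, every view in these iterations has at most
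$$c\big(B+K(J+D)\big)\le9cB\le M$$
entries.

The $P$ reads of iteration $c$ occupy disjoint time intervals, and the loads of all machines in that iteration add up to at most $PB$. So for some worker $p$, the numbers $k_i$ of words sent or received by machine $i$ during its read satisfy $\sum_ik_i\le B$.

Let $\theta$ list the inputs handed over before this read, and let $A$ be its features. We may let $(\theta,A)$ range over a product of open balls. The answer is $W(\theta)A$, where $W(\theta)$ is a fixed sum of at least $d$ rank-1 terms whose factors are separate coordinates of $\theta$. Choose $\theta_0$ at which $W$ has surjective derivative, and choose any $A_0$ in its ball.

Treat matrices as vectors where needed. Form a vector $z$ by listing the entries of $A$, then the words sent during the read in order of time, then the entries of the answer. Define the following 0/1 matrices:

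- $I_i$ extracts from $z$ the entries that machine $i$ receives;
- $O_i$ puts the entries that machine $i$ produces into their places in $z$;
- $E_0$ inserts $A$, and $E_1$ extracts the answer.

Machine $p$ counts as receiving $A$ and producing the answer. If $v_i(\theta)$ is the view of machine $i$ before the read, then for some $C^2$ maps $\psi_i$,
$$z=E_0A+\sum_iO_i\,\psi_i\big(v_i(\theta),I_iz\big),\qquad E_1z=W(\theta)A .$$

Let $L_i(\theta)$ be the Jacobian of $\psi_i$ in its second argument, evaluated on the run with inputs $(\theta,A_0)$. Put $L(\theta)=\sum_iO_iL_i(\theta)I_i$. Each entry of $z$ depends only on earlier entries, so $L(\theta)$ is strictly lower triangular. Differentiating in $A$ at $A_0$ gives, for every direction $A'$,
$$W(\theta)A'=E_1\big(\mathrm{Id}-L(\theta)\big)^{-1}E_0A' .$$
Now differentiate at $\theta_0$ in a direction $\dot\theta$. With $S=(\mathrm{Id}-L(\theta_0))^{-1}$,
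$$\dot WA'=\sum_i(E_1SO_i)\,\dot L_i\,(I_iSE_0A').$$

Choose a linear map $X\mapsto\dot\theta$ with $\dot W=X$. Setting $\Lambda_i(X)=\dot L_i$, $C_i=E_1SO_i$ and $Q_i=I_iSE_0$ gives (8).

For $i\ne p$, the matrix $L_i$ has one row per word sent and one column per word received. For every $i$, it is a $C^1$ function of the view of machine $i$ at the end of the read. That view has at most $M$ entries, so the chain rule gives $\operatorname{rank}\Lambda_i\le M$. ∎

*Proof of Theorem 2.* By (8), if all $\Lambda_i(X)$ vanish then $X=0$. Hence
$$JD\le\sum_i\operatorname{rank}\Lambda_i\le M+\sum_{i\ne p}\min\Big(M,\frac{k_i^2}{4}\Big)\le M+\frac{\sqrt M}{2}\sum_ik_i . \tag{9}$$

If $M<JD/2$, this gives $B\sqrt M\ge JD$, that is, $27\tau B^3\ge(JD)^2$.

Otherwise $B\ge JD/(54\tau)$. Since $\tau\le2\sqrt{JD}$, we have $JD/\tau\ge2^{-2/3}(JD)^{2/3}\tau^{-1/3}$.

In both cases $(JD)^{2/3}\tau^{-1/3}\le86B$. Adding Lemma 1 gives $B_0\le94B$. ∎

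## Appendix C. Proof of Theorem 3

To turn (8) into a fast algorithm, we must remove the machines that communicate heavily. We restrict $X$ to a subspace on which their maps $\Lambda_i$ vanish, and then recover all matrices using the following lemma.

**Lemma 3.** *Let $S\subseteq\mathbb R^{d\times d}$ be a subspace of codimension at most $d^2/4$. There are invertible matrices $G_l,H_l$ with $\sum_{l=1}^4G_lSH_l=\mathbb R^{d\times d}$.*

*Proof.* Let $\mathcal O$ be the closure, in the Grassmannian, of the set of subspaces $GSH$ with $G,H$ invertible. It is invariant under invertible row and column operations.

Multiply row $i$ by $t^{di}$ and column $j$ by $t^j$. The weights $di+j$ are distinct, so by Gaussian elimination $S$ has a basis whose nonzero entries of highest weight lie in distinct cells. Letting $t\to\infty$ shows that $\mathcal O$ contains a coordinate subspace. Call its set of cells $\mathcal Y$.

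For $i<i'$, add $t$ times row $i'$ to row $i$ and let $t\to\infty$. The limit is the coordinate subspace in which each $(i',j)\in\mathcal Y$ with $(i,j)\notin\mathcal Y$ has been replaced by $(i,j)$. The same operation is available for columns. Every nontrivial step lowers the sum of the indices. So we reach a set $\mathcal Y$ that is closed under decreasing either index and misses at most $d^2/4$ cells.

Let $a=\lceil d/2\rceil$. If $(a,a)\notin\mathcal Y$, at least $(d-a+1)^2>d^2/4$ cells would be missing. Hence $\mathcal Y\supseteq[a]\times[a]$. Reversing the order of the rows, of the columns, or of both gives four members of $\mathcal O$ that together span $\mathbb R^{d\times d}$. Spanning is an open condition, so four nearby subspaces of the form $GSH$ also span. ∎

*Proof of Theorem 3.* Put $\gamma=3\kappa/(1+\kappa)\le1$. Here $\mu=(PK)^{1/3}$ and $\tau=d/\mu^3$. From $P^\kappa\le K\le2P^\kappa$ we get $\mu^\gamma\le K\le2\mu^\gamma$. In particular $B_0=\Theta(\mu d)$.

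Suppose $\omega(\gamma)=2$. Take $m=\lceil\mu\rceil$ and $b=\lceil\mu^\gamma\rceil$, so that $b\le m$ and $b\le K\le2b$. Then $R(m,b)\le m^{2+o(1)}$, and (7) is $\mu^{1+o(1)}d$.

Conversely, suppose there are smooth protocols with bandwidth at most $B=\xi\mu d$, where $1\le\xi\le P^{o(1)}$. Apply Lemma 2, in which now $M=27\xi d^2/\mu^2$. Put
$$q=\Big\lfloor\frac{d^2}{4M}\Big\rfloor=\Big\lfloor\frac{\mu^2}{108\,\xi}\Big\rfloor.$$
For large $P$ we have $2\le q\le P$.

Call machine $p$ *heavy*, together with the $q-1$ other machines that have the largest $k_i$. The common kernel $S$ of their maps $\Lambda_i$ has codimension at most $qM\le d^2/4$. Every other machine has $k_i\le B/q$.

Group the other machines greedily, closing a group as soon as its $k_i$ add up to at least $B/q$. This gives at most $q+1$ groups, each with total at most $k:=\lceil2B/q\rceil$. Within a group, place the matrices $\Lambda_i(X)$ as blocks, on disjoint rows and columns, of one $k\times k$ matrix. For $X\in S$, identity (8) then computes $XA$ from at most $q+1$ products of a $k\times k$ matrix, linear in $X$, with a vector, linear in $A$.

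By Lemma 3, every $X$ can be written as $\sum_{l=1}^4G_lX_lH_l$, with $X_l\in S$ depending linearly on $X$. Since $XA=\sum_lG_lX_l(H_lA)$, it follows that $r=4(q+1)$ such products suffice for all $X$.

We now use tensor notation. Write $\langle a,b,c\rangle$ for the tensor of $a\times b$ by $b\times c$ multiplication, $\langle r\rangle$ for $r$ independent scalar products, and $\le$ for restriction by linear maps on the three factors. We have shown that $\langle d,d,K\rangle\le\langle r\rangle\otimes\langle k,k,1\rangle$. With $m=\lfloor d/k\rfloor$, this gives
$$\langle m,m,K\rangle\otimes\langle k,k,1\rangle=\langle mk,mk,K\rangle\le\langle r\rangle\otimes\langle k,k,1\rangle .$$
Applying this relation $t$ times, reusing the factor $\langle k,k,1\rangle$, yields
$$\langle m^t,m^t,K^t\rangle\otimes\langle k,k,1\rangle\le\langle r^t\rangle\otimes\langle k,k,1\rangle.$$
Hence $R(m^t,K^t)\le k^2r^t$ for every $t$.

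We have $k\ge216\,\xi^2d/\mu$ and $k=O(\xi^2d/\mu)$, so $\mu^{1-o(1)}\le m\le\mu$. Thus $K\ge m^\gamma$, and $m\ge2$ for large $P$. Fix such a $P$. For $m^{t-1}<\ell\le m^t$,
$$R(\ell,\lceil \ell^\gamma\rceil)\le R(m^t,K^t)\le k^2r\,\ell^{\log r/\log m}.$$
Therefore $\omega(\gamma)\le\log r/\log m$. Since $r\le\mu^2$, letting $P\to\infty$ gives $\omega(\gamma)\le2$. The reverse inequality follows from $R(m,b)\ge m^2$. ∎

## Appendix D. Proof of Proposition 1

(a) Lemma 1 is unchanged. In Lemma 2, iteration $c$ has at least $P/g$ groups, so the reads of one group have $\sum_ik_i\le gB$. Let $p$ be one of its workers, and include the features of the others in $\theta$. The rest of the proof of (9) is unchanged. It gives either $M\ge JD/2$ or $gB\sqrt M\ge JD$, and the claim follows as in Appendix B.

(b) Run buffered SFS with one replica and $b=m=\lceil P^{4/9}\rceil$. Form $\lceil PK/m\rceil$ bundles from the columns of all workers together, and process the commits at the end of the iteration. By (6), $R=O(P^{1+\epsilon})$, so a machine hosts $O(P^\epsilon)$ slots.

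In (3) and (4), encoding or decoding a bundle separates into $k$ tasks, one for each position in $[k]$. Each task moves $O(R)$ words, including its $O(m^2)$ input or output entries. Deal these tasks evenly to the machines. The costs per iteration are as follows.

- A worker exchanges $O(Kd)$ words with the machines that execute tasks and jobs.
- The tasks cost a machine $O(R+RkK/m)$ words.
- A slot exchanges $O(kPK/m+k^2/\tau+1)$ words.
- Executing merge and append jobs costs a machine $O\big(R+(R/P)k^2/\tau\big)$ words.

Since $k=O(d/m)$, $\tau=d/(PK)$ and $P\le d$, the total per machine is $O(P^{1+\epsilon}Kd/m^2)=O(P^{1/9+\epsilon}Kd)$. ∎
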